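# Near-Unimodality, Dimension, and Hitting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Duanmu, Smith and Yang illustrate their hitting-time approach to MCMC with a one-dimensional result: the Metropolis ball walk with small step size $c$ hits every large set in $O(c^{-2})$ steps, with a single constant for a whole class of "nearly unimodal" targets. We ask how far this extends to higher dimensions. Our targets live on the unit ball of $\mathbb R^d$ and are within a factor $r$ of a density whose level sets are star-shaped about a central ball of radius $a$. For fixed $d,a,r$, the hitting time is $O(c^{-\max(2,d)})$, so the bound survives in the plane. It fails for every $d\ge3$: for any $r>1$ and any $a$ below an explicit threshold depending on $r$, we construct smooth targets with hitting time of order at least $c^{-d}/\log^{d-1}(1/c)$. This slowdown needs both the perturbation and non-convex level sets. In every fixed dimension, the bound $O(c^{-2})$ holds when $r=1$, and it holds up to logarithms when the level sets are convex.

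## 1. Introduction

Random-walk Metropolis samplers are expected to work well on low-dimensional targets with a single mode. In applications the shape of a target is known only roughly, so a useful theorem of this kind should tolerate multiplication of the density by a bounded factor. Bounds on the spectral gap do so automatically [HS87]. Bounds that hold from every starting point, which are the ones needed to verify a minorization or hitting condition, need not.

Anderson, Duanmu, Smith and Yang give such a bound on an interval [ADSY19, Theorem 4.2]. They consider $C^1$ targets that are within a factor $r$ of a unimodal density and vary by at most a factor $r$ between their $\alpha$ and $1-\alpha$ quantiles. They show that the ball walk with step size $c$ hits every set of probability $\alpha$ in expected time at most $L(\alpha,r)c^{-2}$, once $c$ is below a threshold depending on the target. This is their main evidence that hitting conditions can be easier to check than minorization conditions. Their proof uses the fact that a birth-and-death chain cannot skip a state.

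Does the result itself depend on the dimension, or only its proof? For the class of targets in Definition 1.1 below, the answer has three parts.

1. **The bound holds in dimensions one and two.** The step size need not be small in terms of the target.
2. **It fails from dimension three on.** The worst-case exponent is $d$ rather than $2$. If the flat top of the unimodal density is a small enough fixed ball, a perturbation of one percent suffices.
3. **The failure needs both a perturbation and non-convex level sets.** Removing either restores the exponent $2$.

We now fix notation. Write $B(x,t)$ for a closed Euclidean ball, $B_t=B(0,t)$, and $|S|$ for Lebesgue measure. The state space is $\mathcal X=B_1\subset\mathbb R^d$. All target densities are continuous and positive on $\mathcal X$, and zero outside it. Given a target $\pi$ with density $\psi$, the kernel $g_c$ proposes a point $y$ from the density
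$$q(x,y)=|B_c|^{-1}\mathbf 1_{|x-y|\le c}$$
and accepts it with probability $\min\{1,\psi(y)/\psi(x)\}$. For the corresponding chain, put $\tau(A)=\min\{t\ge0:X_t\in A\}$ and
$$t_H(g_c,\alpha)=\sup\{\mathbb E_x[\tau(A)]:x\in\mathcal X,\ \pi(A)\ge\alpha\}.$$
We write $t_L$ for the worst-case total variation mixing time, at distance $1/4$, of the lazy kernel $g_L=(I+g_c)/2$.

**Definition 1.1.** Fix $0<a<1$ and $r\ge1$. A set $K$ is *star-shaped about $B_a$* if it contains the segment $[x,z]$ whenever $x\in K$ and $z\in B_a$. A density $\rho$ is *$a$-unimodal* if all of its level sets
$$K(s)=\{x\in\mathcal X:\rho(x)\ge s\}$$
are star-shaped about $B_a$. A density $\psi$ is *$(a,r)$-nearly unimodal* if $r^{-1}\le\psi/\rho\le r$ on $\mathcal X$ for some $a$-unimodal density $\rho$.

Thus $\rho$ never decreases along a straight path into $B_a$, and it is constant on $B_a$. This flat top takes the place of the quantile condition in [ADSY19]. The two conditions are not identical even when $d=1$; ours also excludes narrow spikes at the mode.

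**Theorem 1.2.** *Fix $d\ge1$, $0<a<1$, $r\ge1$ and $0<\alpha<1/2$. Let $H(c)$ be the supremum of $t_H(g_c,\alpha)$ over all $(a,r)$-nearly unimodal targets. There is $L=L(d,a,r,\alpha)$ such that, for all sufficiently small $c$:*

1. *If $d\le2$, then $L^{-1}c^{-2}\le H(c)\le Lc^{-2}$.*
2. *If $d\ge3$ and*
$$a<a_*(r):=\frac{(r^2-1)^2}{r^4+6r^2+1},\tag{1.1}$$
*then*
$$L^{-1}\frac{c^{-d}}{\log^{d-1}(1/c)}\le H(c)\le Lc^{-d}.$$

Condition (1.1) can be met for every $r>1$ by taking $a$ small, and for every $a<1$ by taking $r$ large. We do not know whether it can be weakened, or whether the logarithm can be removed.

Throughout, $0<c\le1/2$ and $0<\alpha<1/2$. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $d,a,r,\alpha$ and may change from line to line.

### 1.1. Guide to Paper

Section 2 proves the upper bounds in Theorem 1.2, and Section 3 constructs the slow targets. Section 4 treats exactly unimodal targets and convex level sets. Two geometric lemmas are proved in the appendix.

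### 1.2. Previous Work

The closest result is [ADSY19, Theorem 4.2]. Before it, Johndrow and Smith [JS18] obtained a bound of order $c^{-3}$ for unimodal targets on an interval, and for targets with convex level sets in higher dimensions when the chain starts near the mode. For one fixed density bounded above and below on a Lipschitz domain, Diaconis, Lebeau and Michel [DLM11] prove mixing in $O(c^{-2})$ steps, with constants depending on the density. Our question concerns uniformity over the class.

Spectral gap and isoperimetric bounds for multidimensional Metropolis chains appear in [SU22, ALPW22]. The spectral gap does not detect our slowdown, since it is at least $\kappa c^2$ throughout our class (Lemma 2.3). Slow convergence from a cold start is shown for unimodal targets in [BMNW22], but there the dimension grows and the obstruction comes from volume.

The equivalence of mixing times and hitting times of large sets is due to Peres and Sousi [PS15] and Oliveira [Oli12]. The first of these papers also shows that mixing times on trees are stable under bounded changes of the weights. Ding and Peres [DP13] and Hermon and Peres [HP18], building on an idea of Benjamini [Ben91], show that stability fails on specially constructed graphs. We borrow their strategy of using a perturbation to steer the walk into a slow region. Here the proposal is the ordinary Euclidean ball walk and the unperturbed target must be unimodal, so we need a different way to steer. We use the classical fact that fine layers make a medium anisotropic [LJ62, BLP78].

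## 2. Bounded Hitting Times for Nearly Unimodal Targets

Put $n=\max(2,d)$. The following theorem is proved at the end of the section.

**Theorem 2.1.** *If $\psi$ is $(a,r)$-nearly unimodal, then $t_H(g_c,\alpha)\le Cc^{-n}$.*

For the uniform target, the chain started at $0$ is a free random walk until it leaves $B_{1/2}$, which takes at least $c^{-2}/4$ steps on average. So Theorem 2.1 gives all of Theorem 1.2(1).

For $S\subset K\subset\mathcal X$, define
$$\partial_KS=\int_S\int_{K\setminus S}q(x,y)\,dy\,dx.$$
The next lemma is proved in the appendix.

**Lemma 2.2.** *Let $K\subset\mathcal X$ be compact and star-shaped about $B_a$, let $S\subset K$ be measurable, and let $p\in\{1,n/(n-1)\}$. Then*
$$\min(|S|,|K\setminus S|)\le C\big(\partial_KS+(\partial_KS/c)^p\big).$$

Fix a set $A$ with $\pi(A)\ge\alpha$. We make three preparations, which are used again in Section 4.

**Truncating $\rho$.** Let $s_0=\alpha/(2r|B_1|)$. Then $\pi(\rho<s_0)\le\alpha/2$. Since $\rho\le|B_a|^{-1}$, it follows that $|A\cap K(s_0)|\ge\kappa$. Replace $\rho$ by $\min(\rho,s_0)$. We still have $\kappa\rho\le\psi\le C\rho$, and now every nonempty $K(s)$ meets $A$ in volume at least $\kappa$. Lemma 2.2 therefore gives
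$$|S|\le C\big(\partial_{K(s)}S+(\partial_{K(s)}S/c)^p\big)\qquad\text{for }S\subset K(s)\setminus A.\tag{2.1}$$

Let $Q(x,y)=q(x,y)\min\{\psi(x),\psi(y)\}$, and let $F\ge0$ be bounded and zero on $A$. Apply (2.1) with $p=1$ to $K(s)\cap\{F>t\}$ and integrate over $s,t>0$. This gives
$$\int\psi F\le Cc^{-1}\iint Q(x,y)(F(x)-F(y))_+\,dx\,dy.\tag{2.2}$$

**Smoothing the starting point.** For $x\in\mathcal X$ we have
$$(1-c/2)x+(c/2)B_a\subset K(\rho(x))\cap B(x,c).\tag{2.3}$$
Hence the acceptance probability is at least $\kappa$ everywhere. The first accepted move occurs after at most $C$ steps on average, and its endpoint has density at most $Cc^{-d}$. It is thus enough to bound $\mathbb E_\mu[\tau(A)]$ for initial densities $\mu\le Cc^{-d}$.

**The Green function.** Let $g_A=\mathbf 1_{A^c}g_c\mathbf 1_{A^c}$ and
$$u=\sum_{k\ge0}g_A^k(\mathbf 1_{A^c}\mu/\psi).$$
Since $\psi$ is continuous and positive, some power of $g_c$ dominates a positive multiple of $\pi$. So the series converges uniformly. We have $u=0$ on $A$, and reversibility gives $\mathbb E_\mu[\tau(A)]=\int\psi u$.

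Define the current $J(x,y)=Q(x,y)(u(x)-u(y))_+$. The identity $\psi(u-g_cu)=\mu$ on $A^c$ reads
$$\int J(x,y)\,dy-\int J(y,x)\,dy=\mu(x),\qquad x\in A^c.\tag{2.4}$$
Consequently, for bounded $F$ vanishing on $A$,
$$\iint J(x,y)(F(x)-F(y))\,dx\,dy=\int F\mu.\tag{2.5}$$

The next lemma transfers all of our upper bounds to the lazy mixing time. Its last part follows the approach of [BHP17]. Norms are taken in $L^2(\pi)$, and $\mathcal E(f)=\frac12\iint Q(x,y)(f(x)-f(y))^2\,dx\,dy$.

**Lemma 2.3.** *Let $\psi$ be $(a,r)$-nearly unimodal. Every bounded $f$ vanishing on a set of probability at least $\alpha$ satisfies $\|f\|^2\le Cc^{-2}\mathcal E(f)$. The spectral gap of $g_L$ is at least $\kappa c^2$, and*
$$t_L\le C\big(t_H(g_c,\alpha)+c^{-2}\big).$$

*Proof.* The first claim follows from (2.2) with $F=f^2$ and the Cauchy–Schwarz inequality. Applying it to the positive and negative parts of a function minus its median gives the gap.

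Now let $f=\mathbf 1_S-\pi(S)$ and $t'=\lceil16\,t_H(g_c,\alpha)\rceil$, and put $f^*=\max_{t\le k\le t+t'}|g_L^kf|$. The spectrum of $g_L$ lies in $[0,1]$, so $\|g_L^k(I-g_L)\|\le1/k$. Therefore
$$\|f^*\|\le e^{-\kappa c^2t}+t'/t\le1/16$$
for some $t\le C(t'+c^{-2})$. The set $\{f^*\le1/8\}$ then has probability at least $3/4$, and the lazy chain hits it by time $t'$ with probability at least $7/8$. By the strong Markov property, $|g_L^{t+t'}f|\le1/4$ everywhere. ∎

*Proof of Theorem 2.1.* In the spirit of rearrangement arguments for elliptic equations [Tal76], we test (2.5) against the Lebesgue distribution function of $u$:
$$F(x)=|\{y\in\mathcal X:u(y)<u(x)\}|.$$
This function vanishes on $A$, is at most $|B_1|$, and is a nondecreasing function of $u$.

Fix $s,t>0$. Write $K=K(s)$ and $S=S(s,t)=K\cap\{u>t\}$, and put
$$I(s,t)=\int_S\int_{K\setminus S}q(x,y)(F(x)-F(y))\,dy\,dx.$$
We claim that
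$$|S(s,t)|\le Cc^{-n}I(s,t).\tag{2.6}$$

Assume $|S|>0$. For $x\in S$ and $y\in K\setminus S$,
$$F(x)-F(y)\ge D(y):=|\{z\in\mathcal X:u(y)\le u(z)\le t\}|.$$
The set $\{y:u(y)\le t,\ D(y)\le v\}$ is a nested union of sets of volume at most $v$, and so has volume at most $v$. The function $h(y)=\mathbf 1_{K\setminus S}(y)\int_Sq(x,y)\,dx$ has integral $\partial_KS$ and is bounded by $h_0=\min(1,|S|/|B_c|)$. It follows that
$$I(s,t)\ge\int hD\ge\int_0^\infty(\partial_KS-h_0v)_+\,dv=\frac{(\partial_KS)^2}{2h_0}.$$

By (2.1) with $p=n/(n-1)$, one of two cases holds.

- If $|S|\le C\partial_KS$, then $|S|^2\le Cc^{-d}|S|\,I(s,t)$. This gives (2.6).
- If $|S|\le C(\partial_KS/c)^{n/(n-1)}$, use $h_0\le(|S|/|B_c|)^{1-2/n}$ to get
$$|S|^{2-2/n}\le Cc^{-2}(|S|c^{-d})^{1-2/n}I(s,t).$$
Since $2+d(1-2/n)=n$, this also gives (2.6).

Integrating (2.6) over $s$ and $t$ and applying (2.5), we obtain
$$\int\psi u\le Cc^{-n}\iint J(x,y)(F(x)-F(y))\,dx\,dy=Cc^{-n}\int F\mu\le Cc^{-n}.\qquad∎$$

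## 3. Slow Targets in Three or More Dimensions

The main result of this section is the following.

**Theorem 3.1.** *Let $d\ge3$, $r>1$ and $0<a<a_*(r)$. There is $\kappa_0=\kappa_0(d,a,r)>0$ with the following property. For every $0<w\le\kappa_0$ there is a $C^\infty$, $(a,r)$-nearly unimodal density $\psi$ such that*
$$\min\{t_H(g_c,\alpha),t_L\}\ge\kappa_0\,c^{-2}\,\frac{w^{2-d}}{\log^{d-1}(1/w)}\qquad\text{for all }0<c\le\kappa_0w.$$
*The density can be taken constant on a ball whose probability is arbitrarily close to one.*

Taking $w=c/\kappa_0$ completes Theorem 1.2. Letting $c\to0$ first and then $w\to0$ gives
$$\sup_\psi\ \liminf_{c\to0}\ c^2\,t_H(g_c,\alpha)=\infty.$$
So no uniform bound of order $c^{-2}$ holds even if, as in [ADSY19], the step size is allowed to be small in terms of the target.

The idea is to let $\rho$ increase along a long, thin, almost horizontal tube that lies above $B_a$. Unimodality forces $\nabla\rho$ to have a downward component, which pushes the unperturbed walk out of the tube. We multiply $\rho$ by a pattern of fine oblique layers. The walk moves more easily along the layers than across them, and this turns its average drift back to the horizontal. It then follows the tube.

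### 3.1. The Layers

Let $e=e_d$ be the upward unit vector. For a smooth $1$-periodic function $m:\mathbb R\to(r^{-1},r)$, put
$$\lambda=\Big(\int_0^1m\int_0^1m^{-1}\Big)^{-1}.$$
By approximating a function that equals $r$ on half of each period and $r^{-1}$ on the other half, we can make $\lambda$ arbitrarily close to $4/(r+r^{-1})^2$. At this value, $(1-\lambda)/(1+\lambda)=a_*(r)$. We may therefore fix $m$, a radius $a'$ and an angle $\theta\in(0,\pi/2)$ with
$$a<a'<\sin\theta<\frac{1-\lambda}{1+\lambda}.$$
Then $\beta:=(1-\lambda)/(2\sqrt\lambda)$ exceeds $\tan\theta$.

For a horizontal unit vector $T$, define
$$b=T-\beta e,\qquad k=\frac{\sqrt\lambda\,T-e}{\sqrt{1+\lambda}},\qquad M=I-(1-\lambda)kk^\top.$$
The vector $b$ will be the direction of $\nabla\log\rho$, and the unit vector $k$ will be normal to the layers. Since $\langle k,b\rangle=\sqrt{1+\lambda}/(2\sqrt\lambda)$,
$$Mb=\tfrac{1+\lambda}2\,T,\qquad M\succeq\lambda I.\tag{3.1}$$
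Let $\Gamma$ be the cone of vectors making an angle at most $\theta$ with $-e$. Then
$$\langle b,y\rangle\ge\beta_0|y|\quad\text{for }y\in\Gamma,\qquad\text{where }\beta_0=\beta\cos\theta-\sin\theta>0.\tag{3.2}$$

Because $a'<\sin\theta$, we can fix a small ball $\Omega$ near $e$, in the interior of $\mathcal X$ and disjoint from $B_{a'}$, such that
$$z-x\in\Gamma\qquad\text{for all }x\in\Omega,\ z\in B_{a'}.\tag{3.3}$$
Finally, put $C_1=1+(2\beta+4)/\cos\theta$ and $\eta=\min\{1,\beta_0/(2C_1)\}$.

We will choose a small constant $\epsilon$, and then take $w$ small in terms of $\epsilon$. In the rest of this section, $C$, $\kappa$ and implied constants are independent of $\epsilon$, $w$ and $\alpha$.

### 3.2. The Tube and the Target

From now on we dilate space by $1/w$, keeping the same names for $\mathcal X$, $\Omega$, $B_a$ and $B_{a'}$. The step size becomes $h=c/w$, and we assume $h\le\epsilon^2$. Set
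$$R=8(d+1)\epsilon^{-2}\log(1/w),\qquad D=R/\epsilon.$$

Since $d-1\ge2$, the grid $\{1,\dots,2N\}^{d-1}$ has a Hamiltonian cycle. Round all of its corners with copies of one smooth arc. This gives a closed unit-speed curve $\sigma$ in $\mathbb R^{d-1}$, of length $\ell_0\asymp N^{d-1}$. Let $\gamma_0$ be the descending helix $s\mapsto(\sigma(s),-s/\ell_0)$, $s\in\mathbb R$, reparametrized by arclength. Uniformly in $N$, each derivative of $\gamma_0$ is bounded, and
$$|\gamma_0(s)-\gamma_0(s')|\ge\kappa\min(1,|s-s'|).$$
So $\gamma_0$ has a tubular neighbourhood of radius $\kappa$, on which the nearest-point projection has uniformly bounded derivatives of each order.

Let $\gamma$ be a translate of $s\mapsto D\gamma_0(s/D)$. Take $N=\lfloor\kappa/(wD)\rfloor$, and let $\ell$ be the length of $N$ turns, so that
$$\ell\asymp DN^d\asymp w^{-d}D^{1-d}.\tag{3.4}$$
For small $\epsilon$, each point $x$ within distance $C_1R$ of $\gamma$ has smooth coordinates $s=s(x)$ and $v=v(x)$, given by its nearest point on the curve:
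$$x=\gamma(s)+v,\qquad v\perp\gamma'(s).$$
The tube
$$\mathcal T=\{x:0\le s\le\ell,\ |v|\le R\}$$
has diameter at most $CDN$. We choose the constant in $N$ and the translation so that $\mathcal T\subset\Omega$.

On $\{|v|\le C_1R\}$, define
$$f=\frac{|v|^2}{2R},\qquad U=s-\beta\langle v,e\rangle-\eta f,\qquad\Theta=\frac{\sqrt\lambda\,s-\langle v,e\rangle}{\sqrt{1+\lambda}},$$
and write $\xi=\nabla f=v/R$. Let $T=T(s)$ be the normalized horizontal part of $\gamma'(s)$, and let $b,k,M$ be as in Section 3.1.

For small $w$ we have $|T-\gamma'|\le C/\ell_0\le\epsilon$. Also $\nabla s=\gamma'/(1-\langle\gamma'',v\rangle)$, and the $j$th derivatives of $s$ and $v$ are $O(D^{1-j})$. It follows that
$$\nabla U=b-\eta\xi+O(\epsilon),\qquad\nabla\Theta=k+O(\epsilon),\qquad\langle T,\xi\rangle=O(\epsilon),\tag{3.5}$$
and that
$$\text{all derivatives of }f,U,\Theta\text{ of orders }2,3,4\text{ are }O(1/R)=O(\epsilon^2).\tag{3.6}$$

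**Lemma 3.2.** *For small $\epsilon$, if $x,y\in\mathcal T$ and $y-x\in\Gamma$, then $U(y)\ge U(x)$.*

*Proof.* Suppose that $U(y)<U(x)$. Since $|U-s|\le(\beta+1)R$ on $\mathcal T$, we have $s(y)<s(x)+2(\beta+1)R$. The height of $\gamma$ is decreasing and $1$-Lipschitz, so $\langle y-x,e\rangle\ge-(2\beta+4)R$. As $y-x\in\Gamma$, this forces $|y-x|\le(C_1-1)R$.

The segment $[x,y]$ therefore lies in $\{|v|\le C_1R\}$. By (3.2) and (3.5), the derivative of $U$ along it is at least $\beta_0-\eta C_1-C\epsilon>0$. This is a contradiction. ∎

Let $\mathcal T'=\{\ell/8\le s\le7\ell/8,\ |v|\le7R/8\}$.

**Lemma 3.3.** *There is a smooth $(a,r)$-nearly unimodal density $\psi$ such that, on $\mathcal T'$,*
$$\nabla\log\psi=\epsilon\nabla U+\frac{m'(\Theta)}{m(\Theta)}\nabla\Theta+O(\epsilon^2),\qquad\nabla^2\log\psi=O(1).\tag{3.7}$$
*It can be taken constant on a ball that is disjoint from $\mathcal T$ and has probability arbitrarily close to one.*

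*Proof.* Write $x\preceq y$ if $y\in\operatorname{conv}(\{x\}\cup B_{a'})$. This relation is transitive. For $y\in\mathbb R^d$, define
$$\bar U(y)=\sup\{U(x):x\in\mathcal T,\ x\preceq y\},$$
using the value $\min_{\mathcal T}U$ if there is no such $x$. The function $\bar U$ is bounded, upper semicontinuous, nondecreasing for $\preceq$, and constant on $B_{a'}$. By (3.3) and Lemma 3.2, it agrees with $U$ on $\mathcal T$.

Put $\rho_0=e^{\epsilon\bar U}+\Lambda\mathbf 1_{B_{a'}}$. Let $\psi_0=m(\Theta)\rho_0$ on $\mathcal T$ and $\psi_0=\rho_0$ elsewhere. The ratio $\psi_0/\rho_0$ lies in a fixed compact subinterval of $(r^{-1},r)$.

Convolve both functions with the same smooth probability density, supported in a very small ball about $0$. The bounds on the ratio are preserved. Every small translate of $\rho_0$ is nondecreasing along segments ending in $B_a$, because $a<a'$, and so the same holds for the convolution. As the support shrinks, the convolution of $\psi_0$ converges to $\psi_0$ in $C^2(\mathcal T')$, which gives (3.7).

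Finally, restrict both functions to $\mathcal X$ and normalize them. For large $\Lambda$, the ratio of the normalizing constants is as close to one as we wish. Moreover, almost all of the mass lies in a ball slightly smaller than $B_{a'}$, on which both functions are constant. ∎

### 3.3. A Drift Condition in the Tube

Let $\mathcal L=\Delta+\langle\nabla\log\psi,\nabla\,\cdot\,\rangle$, and let $g$ be the Metropolis kernel with step size $h$. If $B(x,h)\subset\mathcal T'$ and $G$ is smooth, then
$$gG(x)-G(x)=\frac{h^2}{2(d+2)}\mathcal LG(x)+O\Big(h^3\max_{1\le j\le3}\sup_{B(x,h)}|\nabla^jG|\Big).\tag{3.8}$$
To see this, let $Z$ be uniform on the ball of radius one. By (3.7), the proposal $x+hZ$ is accepted with probability $1+h\min\{\langle\nabla\log\psi(x),Z\rangle,0\}+O(h^2)$. Now expand $G$, using $\mathbb E[ZZ^\top]=I/(d+2)$ and the symmetry of $Z$.

**Lemma 3.4.** *For small enough $\epsilon$, there is a function $V$ on $\mathcal T$ with $\kappa e^{\epsilon^2f}\le V\le Ce^{\epsilon^2f}$ such that*
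$$gV(x)\le V(x)+Ch^2e^{\epsilon^2R/8}\qquad\text{whenever }B(x,h)\subset\mathcal T'.$$

*Proof.* We add two periodic correctors to $f$. Choose smooth $1$-periodic functions $\chi_1,\chi_2$ with
$$m(1+\chi_1')=\Big(\int_0^1m^{-1}\Big)^{-1},\qquad(m\chi_2')'=m(\lambda-1-\chi_1').$$
The first equation gives $\chi_1'$ mean zero. The right side of the second has mean zero by the definition of $\lambda$, and the constant of integration can be chosen to give $\chi_2'$ mean zero. So both functions exist. Set
$$j_1=\frac{\langle\xi,\nabla\Theta\rangle}{|\nabla\Theta|^2},\qquad j_2=\frac{\langle\nabla U,\nabla\Theta\rangle}{|\nabla\Theta|^2},\qquad F=f+j_1\chi_1(\Theta)+\epsilon j_1j_2\chi_2(\Theta).$$

By (3.5) and (3.6), the coefficients $j_1,j_2$ are bounded and their first three derivatives are $O(\epsilon^2)$. In particular, $F-f$ and the first three derivatives of $F$ are bounded. Using (3.7), and evaluating all periodic functions at $\Theta$, we find
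$$\begin{aligned}
\mathcal Lf&=j_1|\nabla\Theta|^2\,\frac{m'}m+\epsilon\langle\xi,\nabla U\rangle+O(\epsilon^2),\\
\mathcal L(j_1\chi_1)&=-j_1|\nabla\Theta|^2\,\frac{m'}m+\epsilon j_1j_2|\nabla\Theta|^2\chi_1'+O(\epsilon^2),\\
\mathcal L(\epsilon j_1j_2\chi_2)&=\epsilon j_1j_2|\nabla\Theta|^2(\lambda-1-\chi_1')+O(\epsilon^2).
\end{aligned}$$
The oscillating terms cancel in the sum. By (3.5) and (3.1),
$$\mathcal LF=\epsilon\langle\xi,M(b-\eta\xi)\rangle+O(\epsilon^2)\le-\epsilon\eta\lambda|\xi|^2+C\epsilon^2.$$

Take $V=e^{\epsilon^2F}$. Its first three derivatives are $O(\epsilon^2V)$, and $\mathcal LV=\epsilon^2V(\mathcal LF+\epsilon^2|\nabla F|^2)$. Since $h\le\epsilon^2$, Equation (3.8) gives
$$gV-V\le\frac{h^2\epsilon^2V}{2(d+2)}\big(-\epsilon\eta\lambda|\xi|^2+C\epsilon^2\big).$$
For small $\epsilon$, this is negative wherever $|\xi|\ge1/2$. Elsewhere $f\le R/8$, which gives the stated bound. ∎

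*Proof of Theorem 3.1.* Fix $\epsilon$ small enough for the preceding lemmas. Start the chain at $\gamma(\ell/2)$, and let $\zeta$ be the first time that $|v|\ge3R/4$ or $|s-\ell/2|\ge\ell/4$. Before time $\zeta$, every proposal ball lies in $\mathcal T'$. Let $t=\lfloor\kappa_1\ell h^{-2}\rfloor$ for a small constant $\kappa_1$.

If $|v|\ge3R/4$, then $f\ge R/4$. By Lemma 3.4 and Markov's inequality,
$$\mathbb P\big[|v(X_{t\wedge\zeta})|\ge3R/4\big]\le C(1+h^2t)e^{-\epsilon^2R/8}\le Cw^{-d}w^{d+1}.$$
This is at most $1/8$ for small $w$.

By (3.8), the increments of $s(X_{i\wedge\zeta})$ have conditional mean $O(h^2)$, and they have size $O(h)$. Separating the drift from the martingale part gives
$$\mathbb E\,|s(X_{t\wedge\zeta})-\ell/2|\le Ch^2t+Ch\sqrt t\le\ell/32$$
when $\kappa_1$ is small. So the chain stops because of $s$ by time $t$ with probability at most $1/8$.

Thus the chain stays in $\mathcal T$ for $t$ steps with probability at least $3/4$. The same is then true of the lazy chain. By Lemma 3.3 we may assume $\pi(\mathcal T)\le1/4$, and hence $t_H(g_c,\alpha)\ge3t/4$ and $t_L\ge t$. By (3.4), $t$ is at least a constant, now depending on $\epsilon$, times
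$$w^{-d}\log^{1-d}(1/w)\,(w/c)^2.\qquad∎$$

## 4. Comparison to Unimodal Targets and Convex Level Sets

### 4.1. Exactly Unimodal Targets

**Theorem 4.1.** *In every dimension, if $\psi$ is $a$-unimodal, then $t_H(g_c,\alpha)\le Cc^{-2}$.*

This applies to the unperturbed density in Lemma 3.3. For $w\asymp c$, the layers therefore increase both $t_H$ and $t_L$ by a factor of at least $c^{2-d}$, up to logarithms.

*Proof.* By Theorem 2.1 we may assume that $c$ is small. We first show that $G(x)=|x|^{-2d}$ has drift at least $\kappa c^2$ outside $B_{a/2}$.

Fix $x\notin B_{a/2}$ and a level set $K$ of $\psi$ containing $x$. Put $E=K\cap B(x,c)$ and $\sigma^2=|x|^2-c^2$. The inversion $y\mapsto\sigma^2y/|y|^2$ maps $B(x,c)$ onto itself and has absolute Jacobian $(\sigma/|y|)^{2d}$.

Let $E_0$ be the union of $E\cap\{|y|>\sigma\}$ and its image. Since $K$ is star-shaped, $E_0\subset E$. Since $E_0$ is invariant under the inversion, $\int_{E_0}G=\sigma^{-2d}|E_0|$. On $E\setminus E_0$ we have $G\ge\sigma^{-2d}$. Using (2.3), we conclude that
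$$\int_E(G(y)-G(x))\,dy\ge(\sigma^{-2d}-|x|^{-2d})|E|\ge\kappa c^{d+2}.$$
The acceptance probability $y\mapsto\min\{1,\psi(y)/\psi(x)\}$ is an average of indicators of such sets $K$. Hence $g_cG(x)-G(x)\ge\kappa c^2$. As $G$ stays bounded up to the hitting time of $B_{a/2}$, that time has mean at most $Cc^{-2}$.

From a point of $B_{a/2}$, run the chain for $\lfloor a^2/(8c^2)\rfloor$ further steps. By Doob's inequality, a free random walk stays in $B_a$ for this long with probability at least $1/2$. On that event it agrees with our chain. By the local limit theorem, the density of its endpoint is at most $C$. So the law of our chain dominates $\mu/2$ for some probability density $\mu\le C\psi$.

For this $\mu$ and any $A$ with $\pi(A)\ge\alpha$, Equation (2.5) gives $\mathcal E(u)=\int u\mu\le C\|u\|$. Lemma 2.3 then gives $\mathbb E_\mu[\tau(A)]\le\|u\|\le Cc^{-2}$. Combining these steps, the chain hits $A$ within $Cc^{-2}$ steps with probability at least $1/8$ from every starting point. The theorem follows by repeating the attempt. ∎

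### 4.2. Convex Level Sets

The level sets in Section 3 follow a winding tube and are far from convex. The next theorem shows that convexity rules out a polynomial slowdown.

**Theorem 4.2.** *Suppose that $\psi$ is $(a,r)$-nearly unimodal and that the density $\rho$ in Definition 1.1 has convex level sets. Then*
$$t_H(g_c,\alpha)\le Cc^{-2}\log^{P'}(1/c),$$
*where $P'$ depends only on $d$.*

We use an auxiliary estimate related to the length bounds for steepest descent curves in [MP91, DDDL15]. A proof is included in the appendix.

**Lemma 4.3.** *There is $P=P(d)$ such that, for all $y_0,\dots,y_N\in B_1$ and $0<\epsilon\le1/2$,*
$$\sum_{k=1}^N\operatorname{dist}\big(y_k,\operatorname{conv}(y_0,\dots,y_{k-1})\big)\le\epsilon\sum_{k=1}^N|y_k-y_{k-1}|+\epsilon^{-P}.$$

*Proof of Theorem 4.2.* We use the notation of Section 2, including the truncated $\rho$. Put $|J|=\iint J$ and $\Lambda=\log(2/c)$. By (2.2), $\int\psi u\le C|J|/c$. It suffices to prove that $|J|\le C\Lambda^{2P+2}/c$.

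**Step 1: a local length scale.** For $x\in A^c$, Equation (2.4) says that $\psi(x)u(x)$ times the acceptance probability at $x$ equals $\mu(x)+\int Q(x,y)u(y)\,dy$. By Theorem 2.1, it follows that $\rho u\le M/4$ for some $M=Cc^{-2n}\ge4$.

Call $x$ *good* if $\rho(x)u(x)\ge1$. For good $x$ and $y$,
$$\frac{\rho(y)}{\rho(x)}\ge\frac1M\,\frac{u(x)}{u(y)}.\tag{4.1}$$
Define $\omega(x)=c+\operatorname{dist}(x,K(M\rho(x)))$, where the distance to the empty set is taken to be $2$. Let $G_W$ be the set of good points with $\omega\le W$. We claim that
$$\int_{G_W}\psi u\le CW|J|/c\qquad\text{for }W\ge c.\tag{4.2}$$

For $W>2$ this follows from (2.2). For $W\le2$, the definition of a good point gives
$$\int_{G_W}\rho u\le4\iint_{st\ge1/4}|G_W\cap S(s,t)|\,ds\,dt.\tag{4.3}$$
Fix $s,t$ with $st\ge1/4$, and write $S=S(s,t)$. On $K(Ms)$ we have $u\le1/(4s)\le t$, so $K(Ms)$ is disjoint from $S$. Every point of $G_W\cap S$ is within distance $W$ of $K(Ms)$.

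Take a maximal $W$-separated set of points $z\in K(Ms)$. The convex sets $K_z=K(s)\cap B(z,2W)$ cover $G_W\cap S$ with bounded overlap. Each contains the ball $(1-W/2)z+(W/2)B_a$, which lies in $K(Ms)$ and so misses $S$. After translating and rescaling, Lemma 2.2 with $p=1$ gives
$$|S\cap K_z|\le C(W/c)\,\partial_{K_z}(S\cap K_z).$$
Summing over $z$ bounds $|G_W\cap S|$ by $C(W/c)\partial_{K(s)}S$. Inserting this in (4.3) proves (4.2). A dyadic sum over $W$ now yields
$$\int_{\text{good}}\frac{\psi u}{\omega}\le C\Lambda|J|/c.\tag{4.4}$$

**Step 2: discarding part of the current.** Fix a small $\eta\in(0,1)$. Call a pair $(x,y)$ with $J(x,y)>0$ *retained* if both points are good and either $\omega(x)>2c$ or $B(y,\eta c)\subset K(\rho(x)/M)$.

Since $J(x,y)\le\psi(x)u(x)q(x,y)$, the current leaving points that are not good is at most $C$. By (2.4), the current entering them is also at most $C$; this includes the current into $A$, which is at most $1$.

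If both points are good and $J(x,y)>0$, then $y\in K(\rho(x)/M)$ by (4.1). The points of a convex set that lie in $B(x,c)$ and within $\eta c$ of the boundary of that set have volume at most $C\eta c^d$. By (4.2) with $W=2c$, the remaining discarded pairs therefore carry current at most $C\eta|J|$. Choose $\eta$ to make this at most $|J|/4$. Then either $|J|\le C$ and we are done, or the retained pairs carry current at least $|J|/2$.

Every retained pair has a *witness* $z\in K(\rho(x)/M)$ such that
$$|z-x|\le2c,\qquad\operatorname{dist}\big(z,K(M^2\rho(y))\big)\ge\eta\,\omega(x)/2.\tag{4.5}$$
If $\omega(x)>2c$, take $z=x$ and use (4.1). Otherwise, move $y$ a distance $\eta c$ directly away from the convex set $K(M^2\rho(y))$, which does not contain $y$. If that set is empty, take $z=y$.

**Step 3: following the current.** As for finite networks [LP16], we represent $J$ by a random path. Start with $Z_0\sim\mu$, jump from $x$ with density proportional to $J(x,\cdot)$, and stop on reaching $A$. Let $J'$ be the density of the expected number of jumps from $x$ to $y$. Induction on the number of jumps, using (2.4), shows that $J'\le J$. Also, $J'$ satisfies (2.4). Taking $F=u$ in (2.5) for both currents then shows that $J'=J$ almost everywhere. In particular, the number $N$ of jumps has mean $|J|$.

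Fix a path, and call a set of its retained jumps *separated* if $u(Z_{i+1})\ge M^4u(Z_{i'})$ for any two of them with indices $i<i'$. By (4.1), the witness of jump $i'$ then lies in the convex set $K(M^2\rho(Z_{i+1}))$. The polygon through the witnesses has length at most $5cN$. Applying Lemma 4.3 to the witnesses in reverse order, and using (4.5) and $\omega\le3$, we get
$$\sum\omega(Z_i)\le C(\epsilon cN+\epsilon^{-P})\tag{4.6}$$
for every separated set.

The intervals $(\log u(Z_{i+1}),\log u(Z_i)]$ are disjoint. Select the retained jumps whose intervals meet a uniformly shifted lattice of spacing $4\log M\le C\Lambda$. Taking every third selected jump splits the selection into three separated sets. A retained jump $(x,y)$ is selected with probability at least $\kappa\,\delta(x,y)/\Lambda$, where $\delta(x,y)=1-u(y)/u(x)$. Averaging (4.6) over the shift and the path gives
$$\iint_{\text{retained}}J(x,y)\,\omega(x)\,\delta(x,y)\,dx\,dy\le C\Lambda(\epsilon c|J|+\epsilon^{-P}).\tag{4.7}$$

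Finally, $J(x,y)/\delta(x,y)\le\psi(x)u(x)q(x,y)$. The Cauchy–Schwarz inequality, (4.4) and (4.7) give
$$|J|^2/4\le C\Lambda^2(\epsilon c|J|+\epsilon^{-P})\,|J|/c.$$
Taking $\epsilon=\kappa\Lambda^{-2}$ proves that $|J|\le C\Lambda^{2P+2}/c$. ∎

## Appendix A. Short Results on Isoperimetry and Convex Hulls

*Proof of Lemma 2.2.* Assume $K$ is nonempty. Its interior has full measure in $K$ and is a John domain with constants depending only on $a$. We use the Sobolev–Poincaré inequality for such domains [Boj88]: for smooth $f$ with mean $\bar f$ on $K$,
$$\|f-\bar f\|_{L^p(K)}\le C(d,a)\,\|\nabla f\|_{L^1(K)},\qquad1\le p\le n/(n-1).$$
For $d=1$, this follows from the fundamental theorem of calculus.

Fix a smooth probability density $\phi$ supported in $B_a$, and let
$$f(x)=\int\mathbf 1_S\big((1-c/2)x+(c/2)z\big)\phi(z)\,dz.$$
For $x\in K$, this is a smooth average of $\mathbf 1_S$ over a ball of radius $ac/2$ contained in $K\cap B(x,c)$. The averaging kernel has integral one and its gradient has integral zero, so
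$$|f(x)-\mathbf 1_S(x)|+c|\nabla f(x)|\le C\int_Kq(x,y)\,|\mathbf 1_S(y)-\mathbf 1_S(x)|\,dy.$$
Integrating over $K$ gives $\|f-\mathbf 1_S\|_{L^1(K)}\le C\partial_KS$ and $\|f-\bar f\|_{L^p(K)}\le C\partial_KS/c$.

On one of the sets $S$ and $K\setminus S$, we have $|\mathbf 1_S-\bar f|\ge1/2$. At each point of that set, either $|f-\mathbf 1_S|\ge1/4$ or $|f-\bar f|\ge1/4$. Markov's inequality completes the proof. ∎

*Proof of Lemma 4.3.* Let $\ell$ be the length of the whole polygon, and put $H_i(\nu)=\max_{k\le i}\langle\nu,y_k\rangle$. For an interval of indices $I=(i,i']$, define
$$\ell(I)=\sum_{k\in I}|y_k-y_{k-1}|,\qquad h(I)=\max_{k\in I}\max_{\nu\in B_1}\big(\langle\nu,y_k\rangle-H_i(\nu)\big),$$
$$\mathcal N(I)=\{\nu\in B_1:\langle\nu,y_k\rangle\ge H_i(\nu)\text{ for some }k\in I\}.$$
Thus $h(I)\le2$ is the largest distance from a point $y_k$, $k\in I$, to $\operatorname{conv}(y_0,\dots,y_i)$. Both $h$ and $\mathcal N$ increase with $I$.

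Call $I$ *$(j,\epsilon)$-wide* if $\mathcal N(I)$ contains $j$ vectors spanning a parallelepiped of $j$-dimensional volume at least $\epsilon$. Let $\Sigma_j(\epsilon)$ be the largest value of $\sum h(I)$ over families of disjoint $(j,\epsilon)$-wide intervals. The left side of the lemma is at most $\Sigma_1(\epsilon)$. We show by downward induction on $j$ that
$$\Sigma_j(\epsilon)\le\epsilon\ell+\epsilon^{-P_j}\qquad(0<\epsilon\le1/2)$$
for some $P_j=P_j(d)$. This is trivial for $j=d+1$.

Let $j\le d$, and take a family of disjoint $(j,\epsilon)$-wide intervals. Discard those with $h(I)\le\epsilon\ell(I)/2$, at a total cost of at most $\epsilon\ell/2$. For each remaining $I=(i,i']$, choose a point $z_I=y_k$ and a vector $\nu_I$ attaining $h(I)$. The concave function $\nu\mapsto\langle\nu,z_I\rangle-H_i(\nu)$ is at least $-\ell(I)$ on $\mathcal N(I)$. It is therefore at least $h(I)/2$ on
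$$\mathcal N'(I)=(1-\epsilon/8)\nu_I+(\epsilon/8)\operatorname{conv}\mathcal N(I).$$
In particular, $\mathcal N'(I)\subset\mathcal N(I)$.

Let $0<\delta\le\epsilon/(2d)$. Group consecutive members of the family into blocks, closing a block as soon as the smallest interval $\bar I$ containing its members is $(j+1,\delta\epsilon)$-wide. The last block may remain open.

Fix a block, and let $E$ be the span of the $j$ vectors that make its first member wide. For every member $I$ except the one that closes the block, $\mathcal N(I)$ lies within distance $\delta$ of $E$. Projecting the $j$ vectors of such a member onto $E$ changes the volume they span by at most $j\delta\le\epsilon/2$. Since $0\in\mathcal N(I)$, the projection of $\mathcal N'(I)$ onto $E$ has $j$-dimensional volume at least $\kappa\epsilon^{d+1}$.

Fix a point of $E\cap B_1$. Let $I_1<\dots<I_m$ be the non-closing members for which some $\nu_l\in\mathcal N'(I_l)$ projects to this point, and write $z_l=z_{I_l}$. Then $|\nu_l-\nu_1|\le2\delta$. For $l\ge2$,
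$$\tfrac12h(I_l)\le\langle\nu_l,z_l-z_{l-1}\rangle\le\langle\nu_1,z_l-z_{l-1}\rangle+2\delta|z_l-z_{l-1}|.$$
Also $\frac12h(I_1)\le\langle\nu_1,z_1\rangle-H_{i_1}(\nu_1)$, where $i_1$ is the left endpoint of $I_1$. The sum of these inequalities telescopes, giving
$$\tfrac12\sum_lh(I_l)\le h(\bar I)+2\delta\,\ell(\bar I).$$

Integrate over $E\cap B_1$, and use $h(I)\le h(\bar I)$ for the closing member. The whole block then contributes at most $C\epsilon^{-d-1}(h(\bar I)+\delta\ell(\bar I))$. Summing over the blocks, we obtain
$$\Sigma_j(\epsilon)\le\epsilon\ell/2+C\epsilon^{-d-1}\big(\Sigma_{j+1}(\delta\epsilon)+2+\delta\ell\big).$$
Taking $\delta$ to be a small constant multiple of $\epsilon^{d+2}$ and applying the induction hypothesis completes the proof. ∎
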